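# Superlinear Convergence of the Extended Supporting Hyperplane Method with Restarts and Random Inner Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended supporting hyperplane (ESH) method of Westerlund, Eronen and Mäkelä represents an $f^\circ$-pseudoconvex objective function by linearizations generated near its current level surface. We ask how the speed of the method is affected when linearizations from earlier levels are discarded. With a simple safeguard and exact line searches, the restarted method converges, within the feasibility tolerance, for $f^\circ$-pseudoconvex MINLP problems.

The remaining results assume a unique solution, which stays the unique solution when the nonlinear constraints are relaxed by that tolerance. If the objective function is convex quadratic and the MILP solver returns basic solutions, the exact solution is reached in finitely many iterations. For more general objectives, assume strict complementarity and that the level sets on the optimal face approach a smooth strictly convex shape at a Hölder rate. If the inner points of the line searches are slightly randomized, then almost surely $O(\log\log(1/\varepsilon))$ MILP problems give accuracy $\varepsilon$. At a nondegenerate solution on a face of dimension $d$, with uniformly distributed inner points, the number is asymptotically at most $C_0d\log\log(1/\varepsilon)$, where $C_0$ is an absolute constant.

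**Keywords:** MINLP; Supporting hyperplanes; Generalized convexities; Superlinear convergence; Finite termination; Restarts

## 1 Introduction

Many solvers for convex mixed integer nonlinear programming (MINLP) replace the problem by a sequence of mixed integer linear programming (MILP) problems. Outer approximation [6] also solves nonlinear subproblems, which determine the continuous variables accurately. The descendants of the cutting plane method [12] and the supporting hyperplane method [18] leave this task to the linear subproblems. One of them is the extended supporting hyperplane (ESH) method [13].

Methods of the latter kind are generally regarded as slow near a solution. Kelley's method reduces to bisection on a parabola. The classical rate for strongly convex functions is linear [23], and the number of iterations can grow exponentially with the dimension [14]. Rules for dropping cuts were studied in [7, 17], with an arithmetic rate in [17]. Moreover, ESH with a fixed inner point is Kelley's method applied to a gauge function [16].

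Superlinear rates have been obtained for related methods by other means. Supporting halfspaces are combined with quadratic programming for feasibility problems in [15]. The method in [2] requires sharp growth and the optimal value, and the method in [9] uses cutting plane models of higher order. We know of no earlier superlinear rate for a method of the Kelley–Veinott type at a minimizer that is not sharp.

In [21], ESH was extended to $f^\circ$-pseudoconvex objective functions. The objective function is linearized near its current level surface, and every linearization is given the current upper bound as its constant term. This device comes from [22] and serves to cope with nonconvexity. Convergence is proved in [21] without a rate. The authors remark that old linearizations could be left out when the upper bound improves, if the iterates are assumed to have a unique accumulation point as in [8].

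We ask what leaving them out does to the speed. If the level sets are dilations of one set about the minimizer, all linearizations from one level take the same value at the minimizer. A linear subproblem can then find it exactly. The underlying Euler identity was used by Jacobson and Oksman [11] to minimize homogeneous functions through linear equations. Near a nondegenerate minimizer the level sets are almost homothetic, so the linear subproblem can behave like a Newton step. Linearizations from earlier levels can prevent this.

We first prove convergence of a safeguarded restart rule, with no assumption on accumulation points. For a unique solution at which the nonlinear constraints do not restrict the continuous variables, we then prove finite termination on quadratic objectives when basic MILP solutions are used. Under strict complementarity, a condition on the shape of the level sets and a small randomization, we prove superlinear convergence. In the nondegenerate case with uniform inner points, the error is essentially squared once every $O(d)$ iterations on average. This is the order known for restarted conjugate gradients [5].

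Line searches are exact throughout. We count MILP problems, each accompanied by one subgradient, and do not count the function values used in line searches or sampling.

## 2 Preliminaries

This section collects the facts needed later. For a locally Lipschitz continuous $g:\mathbb R^n\to\mathbb R$, we denote the Clarke subdifferential by $\partial g(y)$ and the Clarke directional derivative by $g^\circ(y;w)$. Then $g^\circ(y;w)=\max\{\xi^Tw\mid\xi\in\partial g(y)\}$, and subgradients are bounded by a local Lipschitz constant [4].

DEFINITION 2.1. The function $g$ is *$f^\circ$-pseudoconvex* if $g(x)<g(y)$ implies $g^\circ(y;x-y)<0$.

Such functions have convex level sets [1]. Let $L$ be a compact convex polytope of diameter $D$.

LEMMA 2.2. *Let $g$ be $f^\circ$-pseudoconvex and $c<c'$. There is $b>0$ such that, whenever $a,y\in L$, $g(a)\le c$, $g(y)\ge c'$ and $\xi\in\partial g(y)$,*

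(i) $\xi^T(a-y)\le-b$,

(ii) $\xi^T(x-y)\ge b\|x-y\|/D$ *for every $x$ with $y\in[a,x]$.*

*Proof.* Part (i) is [21, Lemma 2.8], applied to $L\cap\{g\le c\}$ and $L\cap\{g\ge c'\}$. In (ii), $x-y=s(y-a)$ with $s\ge\|x-y\|/D$. □

We also need two results from probability. The subgaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

THEOREM 2.3. (i) *The averages of a martingale difference sequence with uniformly bounded second moments tend to zero almost surely.*

(ii) *Let $Z$ be a continuous process on the unit ball of $\mathbb R^d$ with $Z(0)=0$ and $\|Z(w)-Z(w')\|_{\psi_2}\le A\|w-w'\|$. Then $\|\sup_w|Z(w)|\|_{L^4}\le CA\sqrt d$, where $C$ is absolute.*

*Proof.* For (i), see [10, Theorem 2.18]. Part (ii) follows from Dudley's inequality [19, Theorem 8.1.6], since the ball has an $s$-net of at most $(3/s)^d$ points for $s\le1$. □

## 3 ESH with restarts

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad g_m(x)\le0,\ m=1,\dots,M,\qquad x\in L\cap Y,\tag{P}$$

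where $f$ and the $g_m$ are $f^\circ$-pseudoconvex and $Y$ requires certain coordinates to be integers. We assume that (P) is feasible and denote its optimal value by $f^*$. Put $F=\max_m g_m$, fix $\varepsilon_g>0$, and let
$$X=\{x\in L\cap Y\mid F(x)\le\varepsilon_g\}.$$
Let $K$ be a Lipschitz constant of all the functions on a neighbourhood of $L$.

A *fiber* is a polytope obtained from $L\cap Y$ by fixing the integer variables. A *linearization* at $y$ is a function $\ell(x)=\xi^T(x-y)$, where $\xi$ is a subgradient at $y$.

The algorithm keeps an *incumbent* $z^r\in X$ with value $f_r=f(z^r)$. It also keeps a set $\mathcal C$ of constraint linearizations and two sets of objective linearizations, the *temporary* set $\mathcal T$ and the *permanent* set $\mathcal P$. The subproblem has the same form as in [21]:

$$\begin{array}{ll}\min&\mu\\ \text{s.t.}&f_r+\ell(x)\le\mu,\quad \ell\in\mathcal T\cup\mathcal P,\\ &\ell(x)\le0,\quad \ell\in\mathcal C,\\ &x\in L\cap Y.\end{array}\tag{MILP$_k$}$$

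Suppose $f(a)\le c\le f(x)$. A *line search from $a$ to $x$ at level $c$* finds the last point $y$ of $[a,x]$ with $f(y)\le c$, so that $f(y)=c$. It returns a linearization of $f$ at $y$ with $\ell(x)\ge0$. One exists because $f^\circ(y;x-y)\ge0$.

Finally, take the smallest face of the fiber of $z^r$ that contains $z^r$. Let $S_r$ be the set of its points with $f\le f_r$.

**Algorithm 3.1 The restarted ESH algorithm**

Give $\varepsilon_f\ge0$, $z^1\in X$ and $x_{\rm NLP}\in L$ with $F(x_{\rm NLP})\le0$. Let $\mathcal T$ consist of a linearization of $f$ at $z^1$. Set $\mathcal C=\mathcal P=\emptyset$ and $k=r=q=1$.

1. Find a solution $(x^k,\mu^k)$ of (MILP$_k$) and put $\delta_k=f_r-\mu^k$.
2. If $\delta_k\le\varepsilon_f$, stop.
3. If $F(x^k)>\varepsilon_g$, find $y\in[x_{\rm NLP},x^k]$ and $m$ with $F(y)=g_m(y)=\varepsilon_g/2$. Add a linearization of $g_m$ at $y$ to $\mathcal C$ and go to step 7.
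4. If $f(x^k)<f_r$, do the following.
   - If $\delta_k\le1/q$, *restart*: set $\mathcal T=\emptyset$ and $q=q+1$.
   - Set $r=r+1$ and $z^r=x^k$. Add a linearization of $f$ at $x^k$ to $\mathcal T$ and go to step 7.
5. If $x^k$ and $z^r$ lie in the same fiber, choose an *inner point* $a^k\in S_r$. Do a line search from $a^k$ to $x^k$ at level $f_r$, add the result to $\mathcal T$ and go to step 7.
6. Do a line search from $z^r$ to $x^k$ at level $(f_r+f(x^k))/2$ and add the result to $\mathcal P$.
7. Set $k=k+1$ and go to step 1.

The restart is the option mentioned after Theorem 4.7 in [21], with a progress test in the spirit of [7]. The other changes concern the objective line search. It ends at $f_r$ instead of $f_r+\varepsilon_g$, and its inner point lies in $S_r$. The choice $a^k=z^r$ is the one made in [21] when there are no ties and $f(x_{\rm NLP})\ge f_r$. Points from other fibers are handled in step 6, so that a restart does not erase the information on other integer assignments.

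From now on $\varepsilon_f=0$.

## 4 The convergence proof

In this section the inner points are arbitrary. We first prove convergence. Then we show that the algorithm settles on one face of one fiber, which leads to finite termination.

LEMMA 4.1. *Step 3 adds only finitely many linearizations. In an infinite run $\liminf\delta_k=0$, and $\delta_k\to0$ if there are finitely many restarts.*

*Proof.* In step 3, $\|x^k-y\|\ge\varepsilon_g/(2K)$. By Lemma 2.2 (ii), the new linearization satisfies $\ell(x^k)\ge b'$ for a fixed $b'>0$. All later iterates satisfy $\ell\le0$ and are thus at least $b'/K$ away from $x^k$. Compactness proves the first claim.

If there are infinitely many restarts, the test in step 4 gives $\liminf\delta_k=0$. Otherwise, consider the iterations after the last restart and the last constraint linearization. There $\delta_k$ is nonincreasing. The linearization added at iteration $k$ satisfies $\ell(x^k)\ge0$ and $\ell(x^l)\le-\delta_l$ for $l>k$. Hence $\delta_l\le K\|x^l-x^k\|$, and a convergent subsequence shows that $\delta_l\to0$. □

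THEOREM 4.2. *Algorithm 3.1 either stops with $f_r\le f^*$ or produces upper bounds whose limit is at most $f^*$. Thus it converges to an $\varepsilon_g$-feasible global minimum value.*

*Proof.* Let $x^*$ solve (P) and let $c>f^*$. The point $x^*$ satisfies all constraint linearizations. While $f_r\ge c$, every objective linearization has been made at a point with $f\ge c$. Lemma 2.2 (i) gives $\ell(x^*)\le-b$ for all of them, so $\delta_k\ge b>0$. Therefore the algorithm cannot stop while $f_r\ge c$, and by Lemma 4.1 this inequality cannot hold forever. □

In the rest of the paper we make the following assumption.

**(A1)** The function $f$ has exactly one minimizer $x^*$ on $X$, and $F(x^*)\le0$.

The nonlinear constraints may therefore exclude integer assignments, but they do not determine the continuous variables at $x^*$. Without nonlinear constraints, (A1) only asks for a unique solution.

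Translate the coordinates so that $x^*=0$, and let $L_0$ be its fiber. Since $F<\varepsilon_g$ near $0$ and the level sets of $f$ are convex, $0$ is the only minimizer of $f$ on $L_0$. Hence $L_0\cap\{f\le c\}$ shrinks to $0$ as $c\downarrow f^*$. By compactness there is $\Delta>0$ with $f\ge f^*+\Delta$ on $X\setminus L_0$.

LEMMA 4.3. *There is $b>0$, independent of the run, such that $\ell(0)\le-b$ for all $\ell\in\mathcal C\cup\mathcal P$. Step 6 is performed finitely many times. If no incumbent equals $0$, there are infinitely many restarts.*

*Proof.* In step 6 at least one of $x^k,z^r$ lies outside $L_0$, and $f(x^k)\ge f_r\ge f^*$. Thus $f(x^k)\ge f^*+\Delta$, and the line search ends at a point $y$ with $f(y)\ge f^*+\Delta/2$. Lemma 2.2 (i) now gives the first claim for $\mathcal P$, and it applies directly to $\mathcal C$.

In an infinite run, eventually $f_r\le f^*+\Delta/4$. Then $\|x^k-y\|\ge3\Delta/(8K)$ in step 6. By Lemma 2.2 (ii), $\ell(x^k)$ is bounded below by a positive constant, while $\ell\le0$ at all later iterates. Compactness gives the second claim.

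If no incumbent equals $0$, Theorem 4.2 shows that the incumbent changes infinitely often. With finitely many restarts we would have $\delta_k\to0$, and one of these changes would cause a further restart. □

We next define the *optimal face*. If $f$ is continuously differentiable near $0$, put
$$G=\{x\in L_0\mid\nabla f(0)^Tx=0\}.$$
This is a face, since $\nabla f(0)^Tx\ge0$ on $L_0$. Otherwise put $G=L_0$.

LEMMA 4.4. *There are $\rho>0$ and $c_0\in(f^*,f^*+\Delta)$ with the following property. If all current temporary linearizations were made in $L_0\cap\{f\le c_0\}$, then*

(i) *on the ball $B(0;\rho)$ every constraint linearization is negative, and every permanent linearization is smaller than every temporary one,*

(ii) *$x^k\in L_0$ implies $x^k\in G$.*

*Proof.* Take $\rho=b/(4K)$ and choose $c_0$ with $L_0\cap\{f\le c_0\}\subset B(0;\rho)$. On this ball the temporary linearizations are at least $-b/2$ and all others are at most $-3b/4$. This proves (i).

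For (ii) we may assume $G\ne L_0$. Put $p=\nabla f(0)$. Since $L_0$ is a polytope, there is $\beta>0$ with $p^Tx\ge\beta\operatorname{dist}(x,G)$ on $L_0$. By decreasing $c_0$, we can ensure $\|y\|\le\omega$ and $\|\xi-p\|\le\omega$ for all temporary linearizations, with $\omega$ as small as needed. These linearizations are then at least $-\omega(D+K)$ on $L_0$, so we may assume $\delta_k\le b/2$.

Suppose $s=\operatorname{dist}(x^k,G)>0$. Let $\pi\in G$ be nearest to $x^k$, and put $t=\min\{1,4Ks/b\}$ and $x'=(1-t)\pi\in G$. If $\ell\in\mathcal C\cup\mathcal P$ and $\ell(x^k)\le e$, where $e\ge-b/2$, then
$$\ell(x')\le(1-t)(e+Ks)-tb\le e+(1-t)Ks-tb/2<e.$$
We apply this with $e=0$ for $\mathcal C$ and $e=-\delta_k$ for $\mathcal P$. For $\ell\in\mathcal T$ and small $\omega$,
$$\ell(x')-\ell(x^k)\le-\beta s+\omega s(1+4KD/b)<0.$$
Thus $x'$ is feasible in (MILP$_k$) with a smaller value of $\mu$, a contradiction. □

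A *cycle* consists of the iterations that begin with the same incumbent $z^r$. It is *fresh* if $z^r$ was accepted with a restart, $z^r\in G\setminus\{0\}$ and $f_r\le c_0$. During a fresh cycle, Lemma 4.4 shows that all temporary linearizations are made at points of $G$ with the same value $f_r$.

After one restart with new upper bound at most $c_0$, the hypothesis of Lemma 4.4 holds forever, and all later incumbents lie in $G$. Consequently, *if no incumbent equals $0$, all but finitely many restarts open a fresh cycle.*

We call a MILP solution *basic* if it is a vertex of the polyhedron obtained by fixing its integer variables.

THEOREM 4.5. *Assume (A1) and that the MILP solutions are basic. Suppose there is a function $\psi$ such that*
$$\xi^T(y-x^*)=\psi(f(y))\quad\text{for all }y\in G\text{ near }x^*\text{ and all }\xi\in\partial f(y).\tag{1}$$
*Then, for any inner points, $x^*$ becomes the incumbent after finitely many iterations. Condition (1) holds for every convex quadratic $f$.*

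*Proof.* Otherwise there are fresh cycles with $f_r$ arbitrarily close to $f^*$. Let $(x^k,\mu^k)$ be the last solution of such a cycle. It has $f(x^k)<f_r$, so $x^k\in L_0$ is arbitrarily close to $0$. By Lemma 4.4 (i), its active constraints are temporary linearizations and constraints of $L$ that are also active at $0$. By (1), the point $(0,f_r-\psi(f_r))$ satisfies all of these with equality. A vertex is determined by its active constraints, so $x^k=0$, a contradiction.

For quadratic $f$ and $y\in G$ we have $\nabla f(y)^Ty=2(f(y)-f^*)$. □

## 5 The rate of convergence

We now consider functions for which (1) holds only approximately. Let $V$ be the linear span of $G$ and $d=\dim V$. If $d=0$, there are no fresh cycles, so $x^*$ is reached exactly. We therefore let $d\ge1$. Volumes, and the gradients of $h$ and $\gamma$ below, are taken in $V$.

**(A2)** The point $0$ lies in the relative interior of $G$. On a neighbourhood $U$ of $0$ in $V$ we have $f=\varphi\circ h$, and $f$ is continuously differentiable near each point of $U\setminus\{0\}$. Here $\varphi$ is continuous on $[0,\infty)$ with $\varphi'>0$ on $(0,\infty)$. The function $h\ge0$ is continuous, $h(0)=0$, and
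$$\|\nabla h(v)-\nabla\gamma(v)\|\le C\|v\|^\alpha,\qquad v\in U\setminus\{0\},\tag{2}$$
where $\alpha>0$ and $\gamma$ is the gauge of a strictly convex body $Q\subset V$ with $0$ in its interior. Both $h$ and $\gamma$ are continuously differentiable away from $0$.

For smooth $f$, the first sentence is strict complementarity. The rest then holds if on $V$
$$f=f^*+P+R,\qquad R(0)=0,\qquad\|\nabla R(v)\|\le C\|v\|^{p-1+\alpha},$$
with a positive definite form $P$ of degree $p$. Indeed, take $h=(f-f^*)^{1/p}$ and $\gamma=P^{1/p}$. The set $Q=\{P\le1\}$ is convex, because $P$ is a limit of the quasiconvex functions $(f(sv)-f^*)/s^p$. Its boundary contains no segment, since $P$ would then be constant on a line.

In particular, call $x^*$ *nondegenerate* if strict complementarity holds, $f$ has a Lipschitz continuous Hessian near $x^*$, and the Hessian at $x^*$ is positive definite on $V$. Then (A2) holds with $\alpha=1$ and $Q$ an ellipsoid.

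The vertex in the proof of Theorem 4.5 is stable under perturbation when the active subgradients are well separated from linear dependence. We secure this by randomization, much as flat simplices are avoided in Delaunay meshing [3].

DEFINITION 5.1. Random inner points are *diffuse* if for each $\theta>0$ there is $\theta'>0$ with the following property. If $z^r\in G$, $0<\|z^r\|\le\theta'$ and $\operatorname{vol}A\le\theta'\operatorname{vol}S_r$, then $\Pr(a^k\in A)\le\theta$, conditionally on the history up to and including $x^k$.

The uniform distribution on $S_r$ is diffuse. Under (A2), so is the following rule, which costs one additional line search. Draw a uniformly random line through $z^r$ in the affine hull of the face defining $S_r$. Draw $u$ uniformly from its chord in $S_r$, and put
$$a^k=z^r+\sigma(u-z^r),\tag{3}$$
where $\sigma\in(0,1]$ is fixed and may be arbitrarily small. If the face is a point, put $a^k=z^r$.

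To verify this, let $\eta=h(z^r)$ be small. Except with probability $\theta/2$, the derivative of $h$ at $z^r$ along the line is bounded away from zero. By (2), the chord then has length at least $t\eta$, with $t=t(\theta)>0$. On this event the density of $a^k$ is at most $C/(\sigma t\eta\|a-z^r\|^{d-1})$. Its integral over $A$ is at most $C(\operatorname{vol}A)^{1/d}/(\sigma t\eta)$, and $\operatorname{vol}S_r\le C\eta^d$.

The proof of the rate has three parts. We estimate the last iterate of a fresh cycle, show that near dependence is unlikely, and bound the length of the cycle. In this section $C$ and $c$ are positive constants that may depend on the problem and the rule for inner points, but not on the cycle or its history.

Integrating (2) along rays and using $\nabla\gamma(v)^Tv=\gamma(v)$ gives
$$|h(v)-\gamma(v)|\le C\|v\|^{1+\alpha},\qquad|\nabla h(v)^Tv-h(v)|\le C\|v\|^{1+\alpha}.\tag{4}$$
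Fix a fresh cycle whose *radius* $\eta=h(z^r)$ is small. Then $S_r=\{v\in U\mid h(v)\le\eta\}$, and
$$(1-C\eta^\alpha)Q\subset S_r/\eta\subset(1+C\eta^\alpha)Q.\tag{5}$$
Decrease $\rho$ so that $V\cap B(0;\rho)\subset G$.

Disregard the iterations that add to $\mathcal C$ or $\mathcal P$, and number the remaining iterations of the cycle $j=1,\dots,\nu$. Their MILP points $x_j$ lie in $G$, and $x_\nu=z^{r+1}$. For $j<\nu$, let $a_j$ be the inner point and $y_j$ the end point of the line search. Put $y_0=z^r$ and $\zeta_j=\nabla h(y_j)$, so that $c\le\|\zeta_j\|\le C$. Probabilities are conditional on the history before the cycle.

A sequence of vectors is *$\tau$-independent* if each member is at distance at least $\tau$ from every subspace spanned by at most $d-1$ earlier members.

LEMMA 5.2. *For $j\le\nu$ the following hold.*

(i) $\zeta_i^Tx_j\le C\eta^{1+\alpha}$ *for $0\le i<j$.*

(ii) *If $\zeta_0,\dots,\zeta_{j-1}$ are $\tau$-independent and $\|x_j\|<\rho$, then $j\ge d+1$ and $\|x_j\|\le C\tau^{-d}\eta^{1+\alpha}$.*

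*Proof.* By (4), the temporary linearizations restricted to $V$ are
$$\ell_i(x)=\varphi'(\eta)\,(\zeta_i^Tx-\eta+e_i),\qquad|e_i|\le C\eta^{1+\alpha}.$$
The point $0$ is feasible in the MILP problem, and by Lemma 4.4 (i) the largest objective linearization there is temporary. Hence $\zeta_i^Tx_j+e_i\le\max_{l<j}e_l$, which proves (i).

In (ii), Lemma 4.4 (i) shows that $x_j$ is a local minimizer on $V$ of $\max_{i<j}(\zeta_i^Tx+e_i)$. Let $I$ be the set of active indices. There are convex weights with $\sum_{i\in I}\lambda_i\zeta_i=0$. The common active value is therefore $\sum\lambda_ie_i$, and so $|\zeta_i^Tx_j|\le C\eta^{1+\alpha}$ for $i\in I$. The active vectors are linearly dependent, so $|I|\ge d+1$. Any $d$ of them have determinant at least $\tau^d$ in absolute value. Cramer's rule completes the proof. □

LEMMA 5.3. *For each $\theta>0$ there is $\tau>0$ with the following property. Let $\eta\le\tau$, let $w\in V$ be a unit vector, and let $x\in G$ with $\|x\|\ge\rho$. The points $a\in S_r$ whose line search to $x$ at level $f_r$ ends at a point $y$ with $|\nabla h(y)^Tw|<\tau$ form a set of volume at most $\theta\operatorname{vol}S_r$.*

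*Proof.* Otherwise there are sequences $\eta_i\le\tau_i\to0$, $w_i\to w$ and $\bar x_i\to x\ne0$ for which the corresponding sets $A_i$ violate the bound. By (5), the sets $A_i/\eta_i$ lie in one bounded set and have volumes bounded away from zero. The set $A$ of points belonging to infinitely many of them therefore has positive volume.

Let $a\in A$. The corresponding end points, divided by $\eta_i$, have a subsequence converging to some $y\in a+\mathbb Rx$. By (2) and (4), $y$ belongs to
$$\Sigma=\{y\in\partial Q\mid\nabla\gamma(y)^Tw=0\}.$$
Thus $A\subset\Sigma+\mathbb Rx$.

A nonzero point with $\nabla\gamma(y)^Tw=0$ minimizes $\gamma$ on $y+\mathbb Rw$. By strict convexity of $Q$, each line parallel to $w$ contains at most one such point. The cone over $\Sigma$ thus has volume zero. Radial projection from $\partial Q$ to the sphere is bi-Lipschitz, so $\Sigma$ has $(d-1)$-dimensional Hausdorff measure zero. Hence $\Sigma+\mathbb Rx$ has volume zero, a contradiction. □

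LEMMA 5.4. *Let the inner points be diffuse. For all $N\in\mathbb N$ and $\theta>0$ there is $\tau>0$ such that, for sufficiently small $\eta$, the following holds with probability at least $1-\theta$. For every $j\le\min\{\nu,N\}$, the vectors $\zeta_0,\dots,\zeta_{j-1}$ are $\tau$-independent, and $\|x_j\|\ge\rho$ unless $j=\nu$.*

*Proof.* For small $\tau$ we have $\|\zeta_0\|\ge\tau$. Suppose that $\zeta_0,\dots,\zeta_{j-1}$ are $\tau$-independent and $j<\nu$. If $\|x_j\|<\rho$, Lemma 5.2 (ii) gives $h(x_j)<\eta$ for small $\eta$, and the cycle would end. Hence $\|x_j\|\ge\rho$.

The next vector must avoid at most $2^N$ proper subspaces. Choose a unit normal $w$ to each. By Lemma 5.3 and diffuseness, $\tau$ can be fixed so that each event $|\zeta_j^Tw|<\tau$ has conditional probability at most $\theta/(N2^N)$. Summing over the subspaces and over the first index of failure proves the claim. □

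LEMMA 5.5. *Let the inner points be diffuse. For sufficiently small $\eta$, we have $\Pr(\nu>N)\le Ce^{-cN}$ for all $N$.*

*Proof.* Call an index $j<\nu$ *central* if $\gamma(a_j)\le(1-\kappa)\eta$. By (5) and diffuseness, $\kappa\in(0,1)$ can be fixed so that each inner point satisfies this with conditional probability at least $1/2$.

Let $j$ be central. Since $\nabla\gamma(y_j)^Ta_j\le\gamma(a_j)$, estimates (2) and (4) show that both $\zeta_j^T(y_j-a_j)$ and $\zeta_j^Ty_j$ are at least $\kappa\eta/2$. Write $x_j=y_j+s(y_j-a_j)$ with $s\ge0$. Then
$$\zeta_j^Tx_j\ge(1+s)\kappa\eta/2,\qquad\|x_j\|\le C(1+s)\eta.$$
Together with Lemma 5.2 (i), this gives $\|\zeta_j-\zeta_i\|\ge c$ for all $i<j$. The vectors are bounded, so the number of central indices is at most a constant $N_0$. Therefore $\Pr(\nu>N)$ is at most the probability of obtaining at most $N_0$ heads in $N$ tosses of a fair coin. □

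Let $\bar\nu$ be the upper limit, as $\eta\to0$, of the supremum of $\mathrm E\nu$ over all histories. It is finite by Lemma 5.5. Let $k(\varepsilon)$ be the number of MILP problems solved until the incumbent is within distance $\varepsilon$ of $x^*$. The lemmas now combine into the rate.

THEOREM 5.6. *Assume (A1) and (A2), and let the inner points be diffuse. Almost surely, either some incumbent equals $x^*$ or*
$$\liminf_{r\to\infty}\frac1r\log\log\frac1{\|z^r-x^*\|}\ge\log(1+\alpha).\tag{6}$$
*Moreover, almost surely,*
$$\limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log\log(1/\varepsilon)}\le\frac{\bar\nu}{\log(1+\alpha)}.\tag{7}$$

*Proof.* If an incumbent equals $x^*$, then $k(\varepsilon)$ is bounded. Otherwise there are infinitely many fresh cycles, with radii $\eta_1>\eta_2>\cdots\to0$.

Fix $\theta>0$. Use Lemma 5.5 to choose $N$ with $\Pr(\nu>N)\le\theta/2$, and apply Lemma 5.4 with $\theta/2$. Since $\|x_\nu\|<\rho$ for small $\eta$, Lemma 5.2 (ii) shows that a fresh cycle of small radius ends with
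$$h(x_\nu)\le C_\theta\eta^{1+\alpha}\tag{8}$$
with conditional probability at least $1-\theta$. By Theorem 2.3 (i), the fresh cycles satisfying (8) almost surely have lower density at least $1-\theta$.

The sequence $\log\log(1/\eta_i)$ is increasing, and each cycle satisfying (8) increases it by at least $\log(1+\alpha)-o(1)$. Letting $\theta\to0$ along a sequence, we obtain
$$\liminf_{i\to\infty}\frac1i\log\log\frac1{\eta_i}\ge\log(1+\alpha).\tag{9}$$

At the last iteration of the $i$th fresh cycle, the linearization at $z^r$ gives
$$\delta_k\le K\|x_\nu-z^r\|\le C\eta_i.$$
The restart counter is then $q=i+O(1)$. By (9), the restart test succeeds for all large $i$. Hence all but finitely many cycles are fresh, and (9) implies (6).

By Lemma 5.5 and Theorem 2.3 (i), the upper limit of the average of the lengths $\nu$ is almost surely at most $\bar\nu$. The disregarded iterations are finite in number by Lemmas 4.1 and 4.3. This proves (7). □

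## 6 The length of a cycle

The packing argument in Lemma 5.5 gives a bound that is exponential in $d$. In this section we show that the mean length is of order $d$ in the nondegenerate case with uniform inner points.

Wendel's theorem [20] implies that about $2d$ independent random directions surround the origin. We need a version in which each distribution depends on the earlier directions, because it is determined by a MILP solution. In the next lemma and its proof all constants are absolute.

LEMMA 6.1. *Let $v_1,u_1,v_2,u_2,\dots$ be random unit vectors in $\mathbb R^d$. Suppose that, given the past and $v_j$, the vector $u_j$ has density $2d(u^Tv_j)_+^2$ with respect to the uniform probability on the sphere. There are absolute constants $c_1,C_1>0$ such that*
$$\Pr\big(u_i^Tv_j\le c_1/\sqrt d\ \text{ for all }1\le i<j\le N\big)\le C_1d^2/N^2.$$

*Proof.* Let $u$ have density $2d(u^Tv)_+^2$, and let $w$ be a unit vector. The fourth moments of the sphere give
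$$\mathrm E(u^Tw)^2=\frac{1+2(v^Tw)^2}{d+2},$$
and show that the density has $L^2$ norm at most $\sqrt6$. A coordinate of a uniform point of the sphere has subgaussian norm at most $C/\sqrt d$ [19, Theorem 3.4.6]. By the Cauchy–Schwarz inequality, also $\|u^Tw\|_{\psi_2}\le C/\sqrt d$. Hölder's inequality now gives
$$\mathrm E|u^Tw|\ge\frac{(\mathrm E(u^Tw)^2)^{3/2}}{(\mathrm E(u^Tw)^4)^{1/2}}\ge\frac{4c_1}{\sqrt d}$$
for some $c_1>0$. By symmetry, $\mathrm Eu=\beta v$ with $0\le\beta\le2/\sqrt d$. Thus
$$m(v,w):=\mathrm E(u^Tw)_+\ge\frac{2c_1}{\sqrt d}+\frac\beta2v^Tw.\tag{10}$$

For $w$ in the unit ball, define
$$Z_j(w)=\sum_{i<j}\big(m(v_i,w)-(u_i^Tw)_+\big),\qquad j\le N.$$
The increment $Z_j(w)-Z_j(w')$ is a sum of fewer than $N$ martingale differences. Each has conditional subgaussian norm at most $C\|w-w'\|/\sqrt d$. Multiplying the bounds on their conditional moment generating functions gives
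$$\|Z_j(w)-Z_j(w')\|_{\psi_2}\le C\sqrt{N/d}\,\|w-w'\|.$$
By Theorem 2.3 (ii), the variable $W=\sum_{j\le N}\sup_w|Z_j(w)|$ satisfies $\|W\|_{L^4}\le CN^{3/2}$.

On the other hand, $\|\sum_jv_j\|^2\ge0$ implies $\sum_{i<j}v_i^Tv_j\ge-N/2$. On the event in the statement, (10) therefore yields
$$W\ge\sum_{j\le N}Z_j(v_j)\ge\frac{c_1}{\sqrt d}\binom N2-\frac N{2\sqrt d}\ge\frac{c_1N^2}{4\sqrt d},$$
provided $N$ exceeds an absolute constant. Markov's inequality for $W^4$ proves the bound for such $N$. Enlarging $C_1$ covers the others. □

THEOREM 6.2. *Assume (A1), let $x^*$ be nondegenerate, and let each inner point be uniformly distributed on $S_r$, given the history. Then $d+1\le\bar\nu\le C_2d$, and almost surely*
$$\limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log\log(1/\varepsilon)}\le C_0d,$$
*where $C_0$ and $C_2$ are absolute constants.*

*Proof.* Choose linear coordinates in $V$ in which $Q$ is the unit ball. This preserves uniform distributions and changes only the constants in Section 5, including $\rho$. Fix $N$ and let $\eta\to0$. All limits below are uniform in the history.

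For $j<\nu$ put $v_j=x_j/\|x_j\|$. By (5), the uniform distributions on $S_r/\eta$ and $Q$ differ by $o(1)$ in total variation. On an enlarged probability space, we can therefore draw $\tilde a_j$, conditionally uniform on $Q$, that equals $a_j/\eta$ with probability $1-o(1)$. Let $u_j$ be the point where the ray $\tilde a_j+\mathbb R_+v_j$ leaves $Q$. For $j\ge\nu$, continue with a fixed direction and independent uniform points.

The chord in direction $v_j$ ending at $u$ has length $2u^Tv_j$. Projection along $v_j$ multiplies the surface element at $u$ by $u^Tv_j$. Hence $u_j$ has the density required in Lemma 6.1.

Consider the event $\nu>N$. By Lemma 5.4, outside an event of probability $o(1)$ we have $\|x_j\|\ge\rho$ and $\tilde a_j=a_j/\eta$ for all $j\le N$. The point $y_j/\eta$ then has norm $1+O(\eta)$ and lies on a ray from $\tilde a_j$ with direction $v_j+O(\eta)$. Thus $y_j/\eta-u_j\to0$, uniformly for $\tilde a_j$ in compact subsets of the open ball. By (2), $\zeta_j-u_j\to0$ in probability on this event.

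Lemma 5.2 (i) now gives $u_i^Tv_j\le c_1/\sqrt d$ for all $1\le i<j\le N$, again outside an event of probability $o(1)$. By Lemma 6.1,
$$\Pr(\nu>N)\le C_1d^2/N^2+o(1).$$
Lemma 5.5 allows us to sum over $N$ by dominated convergence:
$$\bar\nu\le1+\sum_{N\ge1}\min\{1,C_1d^2/N^2\}\le C_2d.$$

Lemmas 5.2 (ii), 5.4 and 5.5 show that $\nu\ge d+1$ with probability tending to one, which gives the lower bound. The last claim is (7) with $\alpha=1$. □

The leading constant does not depend on the conditioning of the Hessian, on $L$, or on the number of integer variables. These affect how soon the asymptotic behaviour begins.

## 7 Examples

**Keeping the old linearizations.** Let $f(x)=x^2$ on an interval. Suppose that the nearest linearization points on the two sides of the origin are $y_-<0<y_+$. The other linearizations are inactive between these points, so the next iterate solves $2y_-(x-y_-)=2y_+(x-y_+)$. It equals $y_-+y_+$. As long as no line search occurs, the pair $(|y_-|,y_+)$ thus follows the subtractive Euclidean algorithm.

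Take $s=(\sqrt5-1)/2$, $L=[-s,1]$ and the starting point $1$. Since $1-s=s^2$, the algorithm of [21], with inactive bounds on $\mu$, produces $x^k=(-s)^k$. Every iterate improves the upper bound, so no line search occurs and the inner points have no effect. The convergence is only linear. With restarts, Theorem 4.5 gives the exact minimizer after finitely many iterations. Hence that theorem fails if the restarts are removed, and so does Theorem 5.6.

**A nonsmooth objective.** Problem (P2) of [21] minimizes $f(x)=\sqrt{1+\|x\|_\infty}$ over a square. Condition (1) holds with $\psi(t)=(t^2-1)/(2t)$. This explains the run reported in [21, Table 2], where four linearizations on the level $\sqrt6$ are followed by the exact minimizer.

**The order is attained.** Let $f(x)=e^x-x$ on $[-1,1]$. We may take
$$h(x)=\sqrt{2(f(x)-1)}=|x|\,(1+x/6+O(x^2)).$$
A late fresh cycle has two iterations. The first goes to an end point of the interval, and its line search finds the second point of the current level. The two linearizations of $h$ intersect at $\eta^2/6+O(\eta^3)$. Consequently $z^{r+1}\sim(z^r)^2/6$ and $k(\varepsilon)\sim2\log_2\log(1/\varepsilon)$. Equality holds in both (6) and (7).

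## 8 Conclusions

In this paper, the objective linearizations of the ESH method were shown to give superlinear convergence when those from earlier levels are discarded. With exact line searches, the restarted method converges for $f^\circ$-pseudoconvex problems. Under (A1) and with basic MILP solutions, it solves problems with convex quadratic objectives exactly. Under (A1) and (A2), with diffuse inner points, it almost surely needs $O(\log\log(1/\varepsilon))$ MILP problems. The leading constant is $O(d)$ at nondegenerate solutions when the inner points are uniform.

The rate results are asymptotic, and they do not cover nonlinear constraints that determine the continuous variables at the solution. We do not know whether Theorem 5.6 remains true without randomization, that is, with $\sigma=0$ in (3).
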